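\documentclass[11pt]{article}

\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{pace}}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\ug}{\overline{g}}
\newcommand{\cmin}{\underline{c}}

\title{\textbf{A Short Proof of the Regret and Feasibility Theorem}\\
\textbf{for Drift-Aware LLM Routing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
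\maketitle

\begin{abstract}
A router that shares several budgets among language models has to act on predictions of quality and cost. Lee and Wong (2026) analyze such a router in a confidence-to-control theorem, which turns prediction radii into hard feasibility and a regret bound against a paced benchmark. Their argument bounds the shadow prices along the whole trajectory and uses that bound to pass between estimated and true surplus.

We give a proof that needs neither step. We move a little of the benchmark's probability to the fallback action, so that the benchmark becomes affordable under the router's own cost estimates. The router scores at least as well as this mixture, whatever the prices, and one telescoping sum gives the regret bound with slightly smaller constants.

The original argument takes the upper cost estimate of an unused resource to be zero. We need only that it not exceed the buffered rate. A one-resource example shows that this threshold is sharp, so the printed regret bound is false without some such condition. With no condition, the bound holds after one constant is changed.
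\end{abstract}

\section{Introduction}\label{sec:intro}

A language service with several models must decide which one answers each request, while its compute and latency budgets are shared by the whole workload. The Drift-Aware Sparse Routing policy of \citet{lee2026} attaches a price to each resource. It selects the model whose lower reward estimate most exceeds its priced upper cost estimate, and a meter blocks any action that could overrun capacity. Their Theorem~1 asserts that the policy is always feasible, that the meter is unlikely to intervene, and that regret is controlled by the sum of the prediction radii.

The apparent obstacle is that errors in cost are multiplied by prices. The original proof therefore begins with an induction showing that all prices stay bounded. A second lemma converts maximization of the estimated surplus into approximate maximization of the true surplus. The main argument must then return to estimated costs, because those drive the price update.

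All three steps can be skipped if the error is paid for before prices enter. The theorem assumes that an action using a resource consumes at least $\cmin$ of it on average. Moving probability $2\beta/\cmin$ from such actions to the fallback frees $2\beta$ units, enough to cover the overestimate caused by a radius $\beta$. Doing so for all $m$ resources costs at most $2m\beta/\cmin$ in reward. We call this \emph{trimming} the benchmark.

\subsection{Contributions}

\paragraph{A one-page proof.}
Appendix~\ref{app:main} proves all three conclusions, with the original step size and buffer and with no auxiliary lemma. Its only outside tools are linear programming duality and the Hoeffding--Azuma inequality, both of which the original also uses.

\paragraph{A sharp form of an implicit condition.}
The proof of the price bound in \citet[Appendix~A.1]{lee2026} infers that an action which does not use a resource has upper estimate zero there. This does not follow from the definitions. We state a weaker condition, Assumption~\ref{ass:unused}, and show that the regret bound fails if it is relaxed by any constant factor. We also give a bound that holds without it.

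\section{Related Work}\label{sec:related}

\subsection{Budgeted LLM services}

The theorem, model, and policy are due to \citet{lee2026}, and theirs is the only earlier proof that we know. We keep their observation that an action with positive score can use only resources of moderate price. \citet{wong2026} studies a related admission controller with reservation envelopes. Its prices are projected onto a box, and its analysis also compares estimated and true scores through a price bound.

\subsection{Virtual queues and pacing}

Telescoping the squared price vector is the drift-plus-penalty method of \citet{neely2010book}; \citet{neely2010universal} applies it on arbitrary sample paths against lookahead benchmarks. \citet{balseiro2023} develop the dual-descent view of online allocation, and \citet{liu2021} tighten the target of a virtual queue to prevent violations. \citet{stradi2025} bound regret against per-period spending plans, which include the paced benchmark, when rewards and costs are seen before acting.

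\subsection{Mixing with a safe action}

Mixing an optimal policy with a safe one to satisfy pessimistic constraints is a known device. It appears in \citet{pacchiano2021} and in \citet{zheng2020}, who treat several constraints one at a time. Trimming is a variant that takes mass only from the actions using a given resource. This makes the loss depend on $\cmin$ instead of the budget, as the theorem requires. Proposition~\ref{prop:scale} uses the device in its usual form.

\section{Model}\label{sec:model}

\subsection{Actions and resources}

There are $T$ periods, actions $\cA=\{0,1,\ldots,K\}$, and $m$ resources with total capacity $Tb$, where $b\in(0,1]^m$. In period $t$, action $a$ yields reward $R_t(a)\in[0,1]$ and consumption $C_t(a)\in[0,1]^m$. Both vanish for the fallback $a=0$.

Let $\cF_t$ contain everything known before the period-$t$ outcome: the past, the current context, and the current predictions. Suppressing the context, write
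\[
\mu_t(a)=\E[R_t(a)\mid\cF_t],\qquad g_t(a)=\E[C_t(a)\mid\cF_t].
\]
Action $a$ \emph{uses} resource $i$ in period $t$ if $g_{t,i}(a)>0$. Functions of an action extend linearly to distributions $\pi\in\Delta(\cA)$; for instance, $g_t(\pi)=\sum_a\pi_ag_t(a)$. Sparsity, audits, and drift affect the theorem only through the prediction radii, so we do not model them.

\subsection{Paced benchmark}

The benchmark value in period $t$ and the regret of the executed actions $A_t$ are
\begin{gather}
v_t(b)=\max\{\mu_t(\pi):\pi\in\Delta(\cA),\ g_t(\pi)\le b\},\label{eq:lp}\\
\Reg=\E\sum_{t=1}^T\bigl(v_t(b)-R_t(A_t)\bigr).\nonumber
\end{gather}
By linear programming duality,
\begin{equation}
v_t(b)=\min_{y\ge0}\Bigl\{y^\top b+\max_{a\in\cA}\bigl(\mu_t(a)-y^\top g_t(a)\bigr)\Bigr\}.
\label{eq:dual}
\end{equation}

\section{The Routing Policy}\label{sec:policy}

\subsection{Estimates}

The policy receives predictions $\widehat\mu_t,\widehat g_t$ and a radius $\beta_t$. Let $\cE$ be the event that every prediction is within $\beta_t$ of its target, for all periods, actions, and coordinates. For $a\ne0$, let $\lmu_t(a)$ and $\ug_t(a)$ be $\widehat\mu_t(a)-\beta_t$ and $\widehat g_t(a)+\beta_t\one$, clipped to $[0,1]$. Both are zero for the fallback. On $\cE$,
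\begin{equation}
\mu_t-2\beta_t\le\lmu_t\le\mu_t,
\qquad
g_t\le\ug_t\le g_t+2\beta_t\one.
\label{eq:sandwich}
\end{equation}

\subsection{Scores, meter, and prices}

Given prices $\lambda_t\ge0$, action $a$ has score
\[
S_t(a)=\lmu_t(a)-\lambda_t^\top\ug_t(a).
\]
The proposed, or virtual, action $\widetilde A_t$ maximizes $S_t$. It is the fallback when no score is positive.

The meter executes $A_t=\widetilde A_t$ if the reservation envelope $u_t(\widetilde A_t)$ is at most the remaining capacity $B_t=Tb-\sum_{s<t}C_s(A_s)$. Otherwise it executes the best-scoring action whose envelope fits. \citet{lee2026} leave the envelope unspecified. We allow any bound $u_t(a)\in[0,1]^m$ on $C_t(a)$ that is known before commitment and reserves only resources that $a$ uses, such as the worst-case consumption of $a$. Remark~\ref{rem:envelope} treats looser envelopes. In particular, $A_t$ is $\cF_t$-measurable.

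With step size $\eta$, buffer $\gamma$, and buffered rate $b'=b-\gamma\one$, prices follow
\begin{equation}
\lambda_1=0,\qquad
\lambda_{t+1}=\bigl[\lambda_t+\eta\bigl(\ug_t(A_t)-b'\bigr)\bigr]_+.
\label{eq:update}
\end{equation}

\section{Performance Guarantees}\label{sec:theory}

\subsection{Regularity assumptions}

The first two assumptions come from \citet{lee2026}. They impose the first at every rate between $b'$ and $b$; we need it only at $b'$.

\begin{assumption}[Benchmark prices]\label{ass:dual}
Almost surely, for each $t$, problem \eqref{eq:dual} at rate $b'$ has a minimizer with $\|y\|_1\le\Lambda_\star$.
\end{assumption}

\begin{assumption}[Granularity]\label{ass:gran}
There is $\cmin>0$ such that $g_{t,i}(a)\ge\cmin$ whenever $a$ uses $i$ in period $t$. Moreover, $\beta_t\le\bar\beta<\cmin/4$.
\end{assumption}

As in their paper, put
\[
\bar\lambda=\frac{1+\bar\beta}{\cmin-\bar\beta}+\eta,\qquad\bar\Lambda=m\bar\lambda,
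\qquad\text{so that}\qquad\bar\lambda\ge\frac1{\cmin}+\eta.
\]
The third assumption weakens the property that their proof takes for granted.

\begin{assumption}[Unused resources]\label{ass:unused}
On $\cE$, if $g_{t,i}(a)=0$ then $\ug_{t,i}(a)\le b'_i$.
\end{assumption}

It holds automatically if every nonfallback action uses every resource, or if $2\bar\beta\le\min_ib'_i$. It also holds if unused resources have upper estimate zero, as in the original proof. A service can always arrange this last property by rounding upper estimates below $\cmin$ down to zero. On $\cE$, the rounding sets exactly the unused coordinates to zero and preserves \eqref{eq:sandwich}, so the proofs below still apply.

\subsection{The confidence-to-control theorem}

\begin{theorem}[Regret and feasibility]\label{thm:main}
Let Assumptions~\ref{ass:dual} and~\ref{ass:gran} hold, let $\Prob(\cE)\ge1-\delta$, and take
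\[
\eta=T^{-1/2},\qquad
\gamma=\frac{\bar\lambda}{\eta T}+\sqrt{\frac{\log(2m/\delta)}{2T}}.
\]
Suppose that $\gamma<\min_ib_i$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{t=1}^TC_t(A_t)\le Tb$ on every sample path;
\item with probability at least $1-2\delta$, we have $A_t=\widetilde A_t$ for all $t$; and
\item under Assumption~\ref{ass:unused},
\begin{equation}
\Reg\le2\Bigl(1+\frac m{\cmin}\Bigr)\sum_{t=1}^T\beta_t+T\Lambda_\star\gamma+\frac{m\eta T}2+2T\delta.
\label{eq:bound}
\end{equation}
\end{enumerate}
\end{theorem}

If the radii are random, their sum in \eqref{eq:bound} is replaced by its expectation. Since $m/\cmin\le\bar\Lambda$ and $m\ge1$, inequality \eqref{eq:bound} implies the bound stated by \citet{lee2026},
\begin{equation}
\Reg\le2(1+\bar\Lambda)\sum_{t=1}^T\beta_t+T\Lambda_\star m\gamma+\frac{m\eta T}2+2T\delta.
\label{eq:original}
\end{equation}

\subsection{The role of unused resources}

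The next two results are not needed for Theorem~\ref{thm:main}. The first shows that no proof of \eqref{eq:original} can omit Assumption~\ref{ass:unused} or raise its threshold by a constant factor.

\begin{proposition}[Sharp threshold]\label{prop:sharp}
For every $\varepsilon>0$, there is an instance with exact predictions that violates \eqref{eq:original}, although it satisfies Assumption~\ref{ass:unused} with $(1+\varepsilon)b'_i$ in place of $b'_i$ and all other hypotheses of Theorem~\ref{thm:main}.
\end{proposition}

The second describes what happens when the assumption is dropped or strengthened.

\begin{proposition}[Other constants]\label{prop:scale}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:bound} holds with $m/\cmin$ replaced by
\begin{enumerate}[label=(\alph*)]
\item $L=1/\min_ib'_i$, without Assumption~\ref{ass:unused};
\item $L=1/\cmin$, if on $\cE$ every unused resource has upper estimate zero.
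\end{enumerate}
\end{proposition}

\subsection{Interpretation}

The term $2m\beta_t/\cmin$ in \eqref{eq:bound} bounds the share of traffic that the benchmark must give up to be affordable at the estimated costs. It arises within a single period and does not depend on how prices evolve. Assumption~\ref{ass:unused} says that giving up all traffic on a resource is enough to satisfy its estimated constraint. When this fails, the router can end up rationing a resource that nobody consumes.

Staying with estimated costs also avoids a faulty step. To return from true to estimated costs, \citet[Appendix~A.3]{lee2026} use $\lambda_t^\top(b'-g_t)\le\lambda_t^\top(b'-\ug_t)$, whereas $g_t\le\ug_t$ gives the opposite inequality. Our proof has no such conversion.

\section{Conclusion}\label{sec:conclusion}

The guarantee rests on two comparisons. The proposed action scores at least as well as the fallback, which keeps the meter idle. It also scores at least as well as the trimmed benchmark, which bounds regret. Neither comparison requires a uniform bound on the price trajectory.

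\appendix

\section{Proofs}\label{app:proofs}

We use the maximal Hoeffding--Azuma inequality \citep{hoeffding1963,mcdiarmid1998}: if each $Z_t\in[0,1]$ is $\cF_{t+1}$-measurable, then for $r>0$,
\begin{equation}
\Prob\Bigl(\max_{n\le T}\sum_{t\le n}\bigl(Z_t-\E[Z_t\mid\cF_t]\bigr)\ge r\Bigr)\le e^{-2r^2/T}.
\label{eq:azuma}
\end{equation}

\subsection{Proof of the main theorem}\label{app:main}

\paragraph{Part (i).}
If $B_t\ge0$, the fallback fits, so the meter executes an action with $C_t(A_t)\le u_t(A_t)\le B_t$. Hence $B_{t+1}\ge0$.

\paragraph{Part (ii).}
Let $r=\sqrt{(T/2)\log(2m/\delta)}$, so that $T\gamma\ge1/(\eta\cmin)+r+1$. Let $\cG$ be the event that $\cE$ holds and
\[
\sum_{s<t}C_{s,i}(A_s)\le\sum_{s<t}g_{s,i}(A_s)+r\qquad\text{for all $t$ and $i$.}
\]
By \eqref{eq:azuma} and a union bound, $\Prob(\cG)\ge1-2\delta$.

On $\cG$, suppose that $\widetilde A_t$ uses resource $i$. Its score is positive and at most $1-\lambda_{t,i}\cmin$. Together with \eqref{eq:update}, $[x]_+\ge x$, and $\ug_s\ge g_s$, this gives
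\[
\frac1{\cmin}>\lambda_{t,i}\ge\eta\sum_{s<t}\bigl(g_{s,i}(A_s)-b'_i\bigr).
\]
Therefore
\begin{equation}
\sum_{s<t}C_{s,i}(A_s)\le Tb'_i+\frac1{\eta\cmin}+r\le Tb_i-1.
\label{eq:room}
\end{equation}
A full unit remains of every resource that $\widetilde A_t$ uses. Its envelope fits, so $A_t=\widetilde A_t$.

\paragraph{Part (iii).}
Work on $\cG$, fix $t$, and let $\pi$ solve \eqref{eq:lp} at rate $b'$. For $i=1,\ldots,m$ in turn, move total probability $2\beta_t/\cmin$ from the actions that use $i$ to the fallback; if they carry less, move all of it. The resulting distribution $\pi'$ satisfies
\begin{equation}
\lmu_t(\pi')\ge v_t(b')-2\Bigl(1+\frac m{\cmin}\Bigr)\beta_t,
\qquad
\ug_t(\pi')\le b'.
\label{eq:trim}
\end{equation}
The first inequality follows from \eqref{eq:sandwich}, because at most $2m\beta_t/\cmin$ of the mass was moved. For the second, fix $i$. If the full amount was moved at step $i$, then $g_{t,i}(\pi')\le b'_i-2\beta_t$ by granularity, and \eqref{eq:sandwich} applies. Otherwise no action in the support of $\pi'$ uses $i$, and Assumption~\ref{ass:unused} applies.

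Since $A_t=\widetilde A_t$ maximizes the score,
\[
\mu_t(A_t)-\lambda_t^\top\ug_t(A_t)\ge S_t(A_t)\ge S_t(\pi')
\ge v_t(b')-2\Bigl(1+\frac m{\cmin}\Bigr)\beta_t-\lambda_t^\top b'.
\]
Substituting the vector $y$ of Assumption~\ref{ass:dual} into \eqref{eq:dual} gives $v_t(b)\le v_t(b')+\Lambda_\star\gamma$. Hence
\begin{equation}
v_t(b)-\mu_t(A_t)\le2\Bigl(1+\frac m{\cmin}\Bigr)\beta_t+\Lambda_\star\gamma+\lambda_t^\top\bigl(b'-\ug_t(A_t)\bigr).
\label{eq:step}
\end{equation}
Squaring \eqref{eq:update} and using $\ug_t(A_t)-b'\in[-1,1]^m$ bounds the last term by
\[
\frac{\|\lambda_t\|_2^2-\|\lambda_{t+1}\|_2^2}{2\eta}+\frac{m\eta}2,
\]
whose sum over $t$ is at most $m\eta T/2$ because $\lambda_1=0$.

Thus $\sum_t(v_t(b)-\mu_t(A_t))$ is bounded on $\cG$ by the first three terms of \eqref{eq:bound}. Off $\cG$, an event of probability at most $2\delta$, it is at most $T$. Its expectation is $\Reg$, since $A_t$ is $\cF_t$-measurable. \qed

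\begin{remark}[Looser envelopes]\label{rem:envelope}
If envelopes may also reserve unused resources, add $1/T$ to $\gamma$. The right side of \eqref{eq:room} becomes $Tb_i-2$. On $\cG$, at least one unit of each resource then remains at all times, so every envelope in $[0,1]^m$ fits. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of the sharp-threshold proposition}

Choose $\beta\in(0,1/4)$ with $4\beta/(1-\beta)<\varepsilon/(2+\varepsilon)$. Take one resource with $b=\beta/(1+\varepsilon/2)$, and one nonfallback action with reward $1$ and consumption $0$. Let the predictions be exact, with $\beta_t=\bar\beta=\beta$ and $\delta=1/T$. Assumptions~\ref{ass:dual} and~\ref{ass:gran} hold with $\Lambda_\star=0$ and $\cmin=1$. Since $\gamma\to0$ as $T\to\infty$, for large $T$ we have $\gamma<b$ and $\ug_t(1)=\beta\le(1+\varepsilon)b'$.

The benchmark earns $T$. Suppose that the policy plays action $1$ exactly $N$ times, the last in period $\tau$. The score in that period is positive, so
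\[
\frac1\beta>\lambda_\tau\ge\eta\bigl((N-1)\beta-Tb\bigr),
\qquad\text{whence}\qquad
N\le1+\frac{Tb}\beta+\frac{\sqrt T}{\beta^2}.
\]
It follows that $\liminf_{T\to\infty}\Reg/T\ge1-b/\beta=\varepsilon/(2+\varepsilon)$. The right side of \eqref{eq:original}, divided by $T$, tends to the smaller number
\[
2\beta\Bigl(1+\frac{1+\beta}{1-\beta}\Bigr)=\frac{4\beta}{1-\beta}.
\]
So \eqref{eq:original} fails for all large $T$. \qed

\subsection{Proof of the proposition on other constants}

Only the construction of $\pi'$ changes. In both cases, $\ug_t(\pi)\le(1+2L\beta_t)b'$. In case (a) this follows from $\ug_t(\pi)\le b'+2\beta_t\one$. In case (b) it follows from $\ug_t(a)\le(1+2\beta_t/\cmin)g_t(a)$, which holds for every action.

Let $\pi'$ follow $\pi$ with probability $1/(1+2L\beta_t)$ and take the fallback otherwise. Then $\ug_t(\pi')\le b'$, and at most $2L\beta_t$ of the mass has moved. This is \eqref{eq:trim} with $L$ in place of $m/\cmin$, and the remainder of the proof of Theorem~\ref{thm:main} applies. \qed

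\begin{thebibliography}{99}

\bibitem[Balseiro et~al.(2023)]{balseiro2023}
S.~R. Balseiro, H.~Lu, and V.~Mirrokni.
The best of many worlds: Dual mirror descent for online allocation problems.
\emph{Operations Research}, 71(1):101--119, 2023.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Lee and Wong(2026)]{lee2026}
C.~H. Lee and P.~Wong.
Drift-aware LLM routing with sparse contexts and shared budgets.
arXiv:2609.00662, 2026.

\bibitem[Liu et~al.(2021)]{liu2021}
X.~Liu, B.~Li, P.~Shi, and L.~Ying.
An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints.
arXiv:2102.05295, 2021.

\bibitem[McDiarmid(1998)]{mcdiarmid1998}
C.~McDiarmid.
Concentration.
In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}, pages 195--248. Springer, 1998.

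\bibitem[Neely(2010a)]{neely2010book}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem[Neely(2010b)]{neely2010universal}
M.~J. Neely.
Universal scheduling for networks with arbitrary traffic, channels, and mobility.
arXiv:1001.0960, 2010.

\bibitem[Pacchiano et~al.(2021)]{pacchiano2021}
A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang.
Stochastic bandits with linear constraints.
In \emph{AISTATS}, 2021. arXiv:2006.10185.

\bibitem[Stradi et~al.(2025)]{stradi2025}
F.~E. Stradi, M.~Castiglioni, A.~Marchesi, N.~Gatti, and C.~Kroer.
No-regret learning under adversarial resource constraints: A spending plan is all you need!
arXiv:2506.13244, 2025.

\bibitem[Wong(2026)]{wong2026}
P.~Wong.
Prediction-assisted pricing and admission for LLM APIs with stochastic token consumption.
arXiv:2609.00710, 2026.

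\bibitem[Zheng and Ratliff(2020)]{zheng2020}
L.~Zheng and L.~J. Ratliff.
Constrained upper confidence reinforcement learning.
arXiv:2001.09377, 2020.

\end{thebibliography}

\end{document}
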